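\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tridiag}{\operatorname{tridiag}}

\begin{document}

\title{Uniform and non-uniform convergence of V-cycle multigrid algorithms in the Euclidean norm for Poisson and fractional Feynman--Kac systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The V-cycle multigrid method (MGM) is known to converge uniformly in the energy norm, but it is usually stopped by a test on the Euclidean norm of the residual. We ask whether its convergence is uniform in that norm. We consider the constant-coefficient reaction--diffusion systems of [Chen, Deng \& Serra-Capizzano, arXiv:1602.08226] on the unit interval and square, with (bi)linear interpolation, full weighting and damped Jacobi smoothing. The answer depends on one exceptional weight $\omega_*$. It equals $1/2$ in 1D, $2/3$ for Galerkin coarsening in 2D, and $1$ for geometric coarsening in 2D. We prove two results. (1) For the symmetric V-cycle with any weight $\omega\in(0,1)$ other than $\omega_*$, and any fixed number of smoothing steps, there is a sinusoidal right-hand side whose residual does not drop below its initial size during the first $cJ$ cycles. Here $J$ counts the diffusion-dominated levels, so $J\sim\log_2(1/h)$ for the Poisson equation, and $c>0$ depends only on the smoother. (2) Post-smoothing with $\omega_*$ gives a Euclidean contraction, uniformly in the mesh size and the coefficients. The factor is at most $3/4$ in 1D. For geometric MGM in 2D it is at most $\sqrt{2/3}$, with one post-smoothing step and pre-smoothing weight $1/2$. For the symmetric Galerkin MGM in 2D we prove contraction when the number of smoothing steps is large enough.
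\end{abstract}

\section{Introduction}
For second order elliptic problems, the V-cycle multigrid method (MGM) reduces the energy norm of the error by a factor independent of the number of levels \cite{BH,BP,Brenner,McC}. In other norms, the available theory concerns mainly the two-grid method and the W-cycle. For the Euclidean norm we refer to \cite{Brandt,Hackbusch,Hemker}; the conditions that these works impose on the transfer operators are met by linear interpolation and full weighting. The maximum norm was studied by Reusken \cite{Reusken}. Recently Li, Liang, Wang and Xu \cite{LLWX} proved mesh-independent $L^p$ convergence, $2\le p<\infty$, of the finite element W-cycle on convex polytopes with sufficiently many smoothing steps. The step from two grids to many relies there on the second recursive call, which the V-cycle lacks. We know of no result that decides whether the V-cycle converges uniformly in the Euclidean norm, even for the five-point Laplacian.

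The question is suggested by the work of Chen, Deng and Serra-Capizzano \cite{CDS} on the backward fractional Feynman--Kac equation
\begin{equation}\label{ffk}
{}^s_cD_t^\alpha G=\kappa_\alpha\Delta G+f,\qquad 0<\alpha<1,
\end{equation}
where ${}^s_cD_t^\alpha$ is the Caputo fractional substantial derivative. Each time step of their schemes leads to a tridiagonal or block tridiagonal Toeplitz system. They prove uniform V-cycle convergence in the energy norm for Jacobi weights $\omega\le1/2$ in 1D and $\omega\le1/4$ in 2D. Their experiments, however, count the cycles needed to reduce the residual, and use the weights $(\omega_{pre},\omega_{post})=(1,1/2)$. Does the theory bound such counts, and does this choice of weights matter?

We show that the answer is governed by the weight
\begin{equation}\label{star}
\omega_*=\begin{cases}
1/2&\text{in 1D, for Galerkin and geometric coarsening},\\
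2/3&\text{in 2D, for Galerkin coarsening},\\
1&\text{in 2D, for geometric coarsening}.
\end{cases}
\end{equation}
For every other weight in $(0,1)$, the residual iteration count of the symmetric V-cycle is unbounded as the mesh is refined, however large the fixed number of smoothing steps (Theorem \ref{thm:lower}). This includes the whole range of weights in the 2D theorem of \cite{CDS}. With $\omega_*$ in the post-smoother we obtain uniform Euclidean contractions in 1D, for a nonsymmetric geometric cycle in 2D, and for the symmetric Galerkin cycle in 2D with enough smoothing steps (Theorems \ref{thm:1d}, \ref{thm:geo} and \ref{thm:gal}).

The origin of (\ref{star}) is that interpolation followed by post-smoothing is a subdivision scheme, and the residual measures second differences of its output. Smoothness of a subdivision scheme is tied to zeros of its symbol \cite{CDM}, and $\omega_*$ supplies an additional zero at $\pi$, or at $(\pi,0)$ and $(0,\pi)$. Subdivision was used in \cite{CDRT} to design transfer operators for convergence in energy. We also borrow three tools: the additive form of the V-cycle with smoothed interpolation \cite{VY}, the transfer operator of Eirola \cite{Eirola} and Villemoes \cite{Villemoes}, and a level-by-level induction in the spirit of McCormick \cite{McC}. A different property of the weights $(1,1/2)$ was found by Kaya \cite{Kaya}: the 1D Poisson two-grid matrix then has spectral radius zero.

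The paper is organized as follows. Section 2 sets up the framework and proves the 1D estimate, and Section 3 proves the 2D estimates. Section 4 contains the lower bounds. In Section 5 we apply the results to (\ref{ffk}), and Section 6 lists what remains open. One technical lemma is proved in the Appendix.

\section{Framework and uniform convergence of V-cycle MGM for 1D}
Let $d\in\{1,2\}$ and $h=2^{-K}$. For $1\le k\le K$, let $\mathcal B_k$ be the space of functions on the interior nodes of the grid with spacing $2^{-k}$ in $(0,1)^d$. We use the inner product $(y,z)=2^{-kd}\sum_i y_iz_i$ and its norm $\|\cdot\|$. The scaling has no effect on relative residuals. Consider the system $A_K\nu=f$ with
\begin{equation}\label{A}
A_K=\begin{cases}c_1H+c_2L,&d=1,\\ c_1I\otimes I+c_2(I\otimes L+L\otimes I),&d=2,\end{cases}
\qquad c_1\ge0,\quad c_2>0,
\end{equation}
where $L=\tridiag(-1,2,-1)$ and $H=\frac1{12}\tridiag(1,10,1)$.

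Let $P:\mathcal B_{k-1}\to\mathcal B_k$ be (bi)linear interpolation. Its adjoint $P^*$ is full weighting. \emph{Galerkin} MGM takes $A_{k-1}=P^*A_kP$. \emph{Geometric} MGM defines $A_k$ by (\ref{A}) with $4^{k-K}c_2$ in place of $c_2$.

A Jacobi step with weight $\omega$ has the iteration matrix $I-\omega D_k^{-1}A_k$, where the scalar $D_k$ is the diagonal entry of $A_k$. Let $T_k$ and $S_k$ be the products of the pre- and post-smoothing steps, with the same weights on all levels. These matrices commute with $A_k$. The V-cycle $B_k$ is defined by $B_1=A_1^{-1}$ and
\[
E_k:=I-B_kA_k=S_k(I-PB_{k-1}P^*A_k)T_k .
\]
We call it \emph{symmetric} if $S_k=T_k=(I-\omega D_k^{-1}A_k)^l$. One cycle multiplies the error by $E_k$ and the residual by $R_k=I-A_kB_k$. We have $R_1=0$ and
\begin{equation}\label{R}
R_k=S_k\bigl(I-U_k(I-R_{k-1})P^*\bigr)T_k,\qquad U_k=A_kPA_{k-1}^{-1}.
\end{equation}
Exchanging the two smoothers replaces $B_k$ by $B_k^*$, and so it replaces $R_k$ by $E_k^*$. Every estimate for $\|R_K^n\|$ is therefore an estimate for $\|E_K^n\|$ of the exchanged cycle.

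The positive constants $c,C$ may change from line to line. They may depend on the weights and the numbers of smoothing steps unless stated otherwise, but never on $K$, $c_1$ or $c_2$.

\subsection{Fourier framework for the MGM}
The vectors $\varphi_\theta(i)=\prod_{r=1}^d\sqrt2\sin(i_r\theta_r)$, with $\theta\in\Theta_k=2^{-k}\pi\{1,\dots,2^k-1\}^d$, form an orthonormal basis of $\mathcal B_k$. We identify an operator that is diagonal in this basis with its symbol. Put
\[
s_r=\sin^2\frac{\theta_r}2,\qquad \sigma=\sum_rs_r,\qquad p=\prod_r(1-s_r).
\]
A frequency $\theta'\in\Theta_{k-1}$ has a \emph{family} of $2^d$ \emph{children} $\theta\in\Theta_k$, given by $\theta_r\in\{\theta_r'/2,\pi-\theta_r'/2\}$. They satisfy $s_r'=4s_r(1-s_r)$. We call $\theta'/2$ the \emph{low} child and the others \emph{high}, and we write $\sigma_0=\sigma(\theta'/2)\le1$.

As usual, $P\varphi_{\theta'}=\sum\pm p(\theta)\varphi_\theta$, summed over the family. Each frequency has at most one parent, so we may choose the signs of the basis vectors to make all these signs positive. A frequency with a coordinate $\pi/2$ has no parent, and $P^*$ annihilates it.

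Let $\mu_k=4^{k-K+1}c_2$, $\eta_k=c_1/\mu_k$ and $m_r=1-\beta_ks_r$. The symbol of $A_k$ is
\begin{equation}\label{symbol}
\lambda_k=\begin{cases}\mu_k(\eta_km_1+s_1),&d=1,\\ \mu_k(\eta_km_1m_2+s_1m_2+s_2m_1),&d=2,\end{cases}
\end{equation}
with $\beta_K=1/3$ for $d=1$ and $\beta_K=0$ for $d=2$. For geometric MGM, $\beta_k=\beta_K$. For Galerkin MGM, the 1D family sums $\sum p^2s=s'/4$ and $\sum p^2=1-s'/2$ give $\beta_{k-1}=(2+\beta_k)/4$, that is,
\begin{equation}\label{beta}
\beta_k=\tfrac23-(\tfrac23-\beta_K)4^{k-K}.
\end{equation}
These are the coarse matrices computed in \cite{CDS}. In all cases $0\le\beta_k<2/3$, and $D_k$ is the value of $\lambda_k$ at $s_1=\dots=s_d=1/2$. Finally,
\[
U_k\varphi_{\theta'}=\sum u(\theta)\varphi_\theta,\qquad u(\theta)=p(\theta)\lambda_k(\theta)/\lambda_{k-1}(\theta').
\]

\begin{lemma}\label{lem:basic}
The following hold with absolute constants.
\begin{enumerate}
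\item[(i)] $\mu_k(\eta_k+\sigma)/9\le\lambda_k\le\mu_k(\eta_k+\sigma)$ and $\lambda_k/D_k\ge\sigma/18$.
\item[(ii)] $\sum up\le1$ on every family.
\item[(iii)] At a low child, $u,p\ge c$ and $|u-1|+|p-1|\le C\sigma_0$. At a high child,
\[
\sigma\ge\tfrac12,\qquad p\le\sigma_0,\qquad u\le Cp\,\frac{1+\eta_k}{\sigma_0+\eta_k}\le \frac{Cp}{\sigma_0}.
\]
\item[(iv)] $0\le I-PP^*\le2\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $1/3\le m_r\le1$ and $\sigma\le2$. Part (ii) is an equality for Galerkin MGM. It follows for geometric MGM because (\ref{symbol}) is nonincreasing in $\beta_k$ and $(2+\beta_k)/4\ge\beta_k$.

For (iii), note that $2\sigma_0\le\sigma(\theta')\le4\sigma_0$ and $\sigma(\theta')=4\sigma_0+O(\sigma_0^2)$. Divide $\lambda_k(\theta'/2)$ and $\lambda_{k-1}(\theta')$ by $\mu_k(\eta_k+\sigma_0)$. Both quotients lie in $[1/18,1]$ and equal $1+O(\sigma_0)$. Together with (i) and the definition of $p$, this gives (iii).

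For (iv), let first $d=1$ and write $s=s_1$, $\bar s=1-s$. On a family put $\mathbf p=(\bar s,s)^T$ and
\[
\Sigma=\diag(s,\bar s),\qquad Y=\diag(\bar s,s)-\mathbf p\mathbf p^T=s\bar s\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Since $\Sigma-Y=(s,\bar s)^T(s,\bar s)$, we have
\begin{equation}\label{Y}
I-\mathbf p\mathbf p^T=Y+\Sigma,\qquad 0\le Y\le\Sigma.
\end{equation}
At $\theta=\pi/2$ we have $I-PP^*=1=2\sigma$. This proves (iv) in 1D. In 2D use $I-Q\otimes Q\le(I-Q)\otimes I+I\otimes(I-Q)$, valid for $0\le Q\le I$.
\end{proof}

\subsection{Convergence estimates of MGM for 1D}
For Galerkin MGM we may allow here any matrix $A_K=\tridiag(a_1,a_0,a_1)$ with $a_0\ge2|a_1|$ and $a_0>0$. On each level write
\[
\lambda_k=2D_k\bigl((1-t_k)s+t_k\bar s\bigr),\qquad t_K=\tfrac12+a_1/a_0\in[0,1].
\]

\begin{lemma}\label{lem:1d}
Let $d=1$ and $t_k\in[0,1]$. Suppose that all weights lie in $(0,1]$ and that some post-smoothing step has weight $1/2$. Then
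$\|R_k\|\le\delta:=\max\{1/2,t_k,\|R_{k-1}\|\}$.
\end{lemma}
\begin{proof}
All Jacobi steps have norm at most one and commute. It is therefore enough to treat (\ref{R}) with $T_k=I$ and $S_k=S=I-A_k/(2D_k)$. Scale the matrices so that $2D_k=1$, and let $t=t_k$.

On a family, $A_k=\diag(\lambda,\bar\lambda)$ with $\lambda=(1-t)s+t\bar s$ and $\bar\lambda=1-\lambda$. Thus $S=\diag(\bar\lambda,\lambda)$ and $SU_k=g\mathbf p$, where $g=\lambda\bar\lambda/\lambda_{k-1}$. With $x=s\bar s$ and $y=t(1-4x)\ge0$, direct calculation gives
\begin{equation}\label{xy}
\lambda\bar\lambda=x+(1-t)y,\qquad \bar s^2\lambda+s^2\bar\lambda=x+y .
\end{equation}
For Galerkin MGM, $\lambda_{k-1}=x+y$. For geometric MGM, $\beta_{k-1}$ is $1/3$ instead of $7/12$ and $c_1=t$, so $\lambda_{k-1}=(1+t)x+y$. In both cases
\[
1-t\le g\le1,\qquad g\,\mathbf p^TS^{-1}\mathbf p=(x+y)/\lambda_{k-1}\le1 .
\]
Using (\ref{Y}), we obtain
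\[
0\le S-g\mathbf p\mathbf p^T\le S-(1-t)\mathbf p\mathbf p^T=(1-t)Y+t\Sigma\le\delta(I-\mathbf p\mathbf p^T).
\]
At $\theta=\pi/2$ we have $S=1/2$. Hence $M=S-SU_kP^*$ is symmetric and $0\le M\le\delta(I-PP^*)$. Since $R_k=M+PgR_{k-1}P^*$, two applications of the Cauchy--Schwarz inequality give
\[
|(R_kr,z)|\le\delta\sqrt{\|r\|^2-\|P^*r\|^2}\sqrt{\|z\|^2-\|P^*z\|^2}+\delta\|P^*r\|\|P^*z\|\le\delta\|r\|\|z\|.\qedhere
\]
\end{proof}

By (\ref{xy}), Galerkin coarsening gives $t_{k-1}=4t_k/(4t_k+1)\le\max\{t_k,3/4\}$. For (\ref{A}) and its geometric coarsenings, $t_k=c_1/(5c_1/3+\mu_k)\le3/5$. Induction on $k$ now yields the following result.

\begin{theorem}\label{thm:1d}
Let $d=1$, let all weights lie in $(0,1]$, and let some post-smoothing step have weight $1/2$. Pre-smoothing may be absent. For the system (\ref{A}),
\[
\|R_K\|\le\tfrac34\ \ \text{(Galerkin MGM)},\qquad \|R_K\|\le\tfrac35\ \ \text{(geometric MGM)},
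\]
and $\|R_K\|\le1/2$ if $c_1=0$. For Galerkin MGM applied to $\tridiag(a_1,a_0,a_1)$ with $a_0\ge2|a_1|$ and $a_0>0$, we have $\|R_K\|\le\max\{3/4,\,1/2+a_1/a_0\}$.
\end{theorem}

\section{Uniform convergence of V-cycle MGM for 2D}
In 2D the vector $S_ku$ is no longer a multiple of $p$ on a family. We use instead the following scalar criterion.

\begin{lemma}\label{lem:crit}
Let $|S_k|<1$ and $2\sigma T_k^2\le\chi(1-T_k^2)$ on $\Theta_k$, where $\chi>0$. Suppose that, for some $\varepsilon\ge0$, every family satisfies
\begin{equation}\label{crit}
\sum\frac{S_k^2}{1-S_k^2}(u-p)^2\le1-\sum p^2+\varepsilon .
\end{equation}
If $\|R_{k-1}\|\le\delta$ and $\chi/(1+\chi)\le\delta^2\le1$, then $\|R_k\|^2\le\delta^2+4\varepsilon$.
\end{lemma}
\begin{proof}
Given $r$, put $y=T_kr$, $z=P^*y$ and $e=z-R_{k-1}z$. Then $R_kr=S_k(y-U_ke)$ and $\|e\|\le2\|r\|$. At each child, with $e$ evaluated at the parent, the Cauchy--Schwarz inequality gives
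\[
S_k^2(y-ue)^2=\bigl(S_k(y-pe)-S_k(u-p)e\bigr)^2\le(y-pe)^2+\frac{S_k^2(u-p)^2}{1-S_k^2}e^2 .
\]
At frequencies without a parent, $S_k^2y^2\le y^2$. Summing and using (\ref{crit}), we find
\begin{align*}
\|R_kr\|^2&\le\|y\|^2-2(z,e)+(1+\varepsilon)\|e\|^2
=\|y\|^2-\|z\|^2+\|R_{k-1}z\|^2+\varepsilon\|e\|^2\\
&\le\delta^2\|y\|^2+(1-\delta^2)(\|y\|^2-\|z\|^2)+4\varepsilon\|r\|^2 .
\end{align*}
By Lemma \ref{lem:basic}(iv), $\|y\|^2-\|z\|^2\le\chi(\|r\|^2-\|y\|^2)$. Since $(1-\delta^2)\chi\le\delta^2$, the claim follows.
\end{proof}

For a family with low child $\theta$, put
\[
a=\tfrac12(\cos\theta_1+\cos\theta_2),\qquad b=\tfrac12(\cos\theta_1-\cos\theta_2),\qquad \Delta=1-a^2-b^2=\tfrac12\sigma(\theta').
\]
Then $\sigma_0\le\Delta\le1$. Also $2|ab|\le\Delta$, because $a+|b|\le1$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{psq}
\sum p^2=\tfrac14(1+\cos^2\theta_1)(1+\cos^2\theta_2)\le(1-\Delta/2)^2\le1-\Delta/2 .
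\end{equation}

\begin{theorem}\label{thm:geo}
Consider geometric MGM for (\ref{A}) with $d=2$. Use $l\ge1$ pre-smoothing steps with weight $1/2$ and one post-smoothing step with weight $1$. Then
\[
\|R_K\|\le\sqrt{2/(l+2)} .
\]
\end{theorem}
\begin{proof}
Here
\[
S_k=\frac{1-\sigma}{1+\eta_k},\qquad u-p=p\,\frac{\sigma-\Delta/2}{\eta_k+\Delta/2}.
\]
The left side of (\ref{crit}) is thus largest for $\eta_k=0$, and we estimate it in that case. The values of $S_k$ on the family are then $\pm a$ and $\pm b$. At the children with $S_k=\pm a$,
\[
p=\frac{(1\pm a)^2-b^2}4,\qquad u=\frac{1\pm a}2\pm\frac{ab^2}\Delta,\qquad u-p=\frac{\Delta+2b^2}4\pm\frac{ab^2}\Delta .
\]
Since $(\Delta+2b^2)^2\le(\Delta+b^2)(\Delta+4b^2)$ and $4a^2b^2\le\Delta^2$, these two children contribute
\[
\frac{a^2}{\Delta+b^2}\left(\frac{(\Delta+2b^2)^2}8+\frac{2a^2b^4}{\Delta^2}\right)\le\frac{a^2(\Delta+4b^2)}8+\frac\Delta8 .
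\]
The other two children satisfy the same bound with $a$ and $b$ exchanged. The total is at most
\[
\frac{(1-\Delta)\Delta+2\Delta^2}8+\frac\Delta4\le\frac\Delta2 .
\]
By (\ref{psq}), condition (\ref{crit}) holds with $\varepsilon=0$.

For any $\eta_k\ge0$, one pre-smoothing step has the positive symbol $(1+S_k)/2$. This is at most $1-\sigma/2$ for $\sigma\le1$, and at most $1/2$ for $\sigma\ge1$. Hence $T_k^{-2}\ge(1+\sigma)^l\ge1+l\sigma$. Lemma \ref{lem:crit} with $\chi=2/l$ and induction complete the proof.
\end{proof}

\begin{theorem}\label{thm:gal}
There are absolute constants $l_*$ and $C$ with the following property. For (\ref{A}) with $d=2$, the symmetric Galerkin MGM with $\omega=2/3$ and $l\ge l_*$ satisfies $\|R_K\|\le C/\sqrt l<1$.
\end{theorem}
\begin{proof}
All constants in this proof are absolute. Let $q=1-\frac23\lambda_k/D_k$, so that $S_k=T_k=q^l$. The symbol (\ref{symbol}) is affine in each $s_r$. Evaluating it at $s_r\in\{0,1\}$ shows that $\lambda_k\le\frac94D_k$. With Lemma \ref{lem:basic}(i), this gives
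\[
|q|\le1-\sigma/27,\qquad q^{2l}\le(1+2l\sigma/27)^{-1}.
\]
We may therefore take $\chi=27/l$. By Lemma \ref{lem:basic}(iii), the low child contributes at most $C\sigma_0/l$ to (\ref{crit}).

At the high children, $|q|\le\varrho:=53/54$, and we claim that
\begin{equation}\label{high}
|q(u-p)|\le C(\sigma_0+4^{k-K}).
\end{equation}
Since $p\le\sigma_0$, it suffices to bound $|q|u$. If both coordinates exceed $\pi/2$, then $p\le\sigma_0^2$ and $u\le C\sigma_0$. For the other two children, note that $q$ is a Lipschitz function of $s_1$, $s_2$, $\beta_k$ and $\eta_k/(1+\eta_k)$. It vanishes when $\{s_1,s_2\}=\{0,1\}$, $\beta_k=2/3$ and $\eta_k=0$. By (\ref{beta}),
\[
|q|\le C\Bigl(\sigma_0+4^{k-K}+\frac{\eta_k}{1+\eta_k}\Bigr).
\]
Lemma \ref{lem:basic}(iii) gives $u\le C$ and $u\eta_k/(1+\eta_k)\le C\sigma_0$, which proves (\ref{high}).

The left side of (\ref{crit}) is thus at most $C\sigma_0/l+C\varrho^{2l}(\sigma_0+16^{k-K})$, while $1-\sum p^2\ge\sigma_0/2$ by (\ref{psq}). For large $l$, condition (\ref{crit}) holds with $\varepsilon_k=C\varrho^{2l}16^{k-K}$, and $27/l+4\sum_k\varepsilon_k\le C/l<1$. Induction with Lemma \ref{lem:crit} gives $\|R_K\|^2\le C/l$.
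\end{proof}

\section{Non-uniform convergence of V-cycle MGM for the other weights}
In this section $d\in\{1,2\}$, either coarsening is allowed, and $c_1\le c_2$. The post-smoother consists of $l\ge1$ steps with a weight
\[
\omega\in(0,1),\qquad\omega\ne\omega_* .
\]
The pre-smoother consists of a fixed number of steps with weights in $(0,1]$. Let $k_0$ be the least $k\ge1$ with $\eta_k\le1/4$, and define
\begin{equation}\label{Jw}
J=K-k_0=\min\{K-1,\lfloor\log_4(c_2/c_1)\rfloor\},\qquad
w(x)=\prod_{r=1}^d\sqrt2\sin(2^{k_0-1}\pi x_r).
\end{equation}
We regard $w$ as a unit vector in $\mathcal B_K$. For the Poisson equation, $J=K-1$ and $w$ is the lowest eigenvector.

\subsection{Lower estimates for one cycle}
From now on we label the levels by $j=k-k_0\in\{0,\dots,J\}$. Let $\theta_*=(\pi/2,\dots,\pi/2)$ on level $0$, and let $\mathcal T_j$ be the set of its descendants on level $j$. Their coordinates are the odd multiples of $2^{-j-1}\pi$. The sets $\mathcal T_j$ form a tree. A \emph{low path} in this tree is a path $\theta,\theta/2,\theta/4,\dots$. Products along a path are taken over all its nodes except the first. The frequency of $w$ is the end of the low path from $\theta_*$.

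Let $S_\infty$ be the symbol of the post-smoother for $\eta=0$, with $\beta=2/3$ for Galerkin MGM and $\beta=\beta_K$ for geometric MGM. Its value at $\pi$ in 1D, and at $(\pi,0)$ and $(0,\pi)$ in 2D, is $(1-\omega/\omega_*)^l\neq0$. Since $\eta_j\le4^{-j-1}$, formula (\ref{beta}) shows that
\begin{equation}\label{limit}
S_j-S_\infty=O(4^{-j}+4^{j-J})
\end{equation}
coefficientwise, as polynomials in $s_1,\dots,s_d$. To \emph{flip} a coordinate $\theta_r$ means to replace it by $\pi-\theta_r$.

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item[(i)] On $\mathcal T_j$ we have $\mu_j\sigma/9\le\lambda_j\le2\mu_j\sigma$, $|T_j|\le1$ and $1-S_j^2\ge c\sigma$.
\item[(ii)] Along any low path, the products of $S_j$, of $p$ and of $u$ have positive factors and are at least $c$. The same holds for $T_j$ along the low path from $\theta_*$.
\item[(iii)] There is a constant $r_0\ge1$ such that $|S_j(\zeta)|\ge c$ whenever $r_0\le j\le J-r_0$ and $\zeta$ is obtained by flipping one coordinate of a point of $[0,2^{-r_0}\pi]^d$.
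\end{enumerate}
\end{lemma}
\begin{proof}
On $\mathcal T_j$ we have $\sigma\ge\sin^2(2^{-j-2}\pi)\ge4^{-j-1}\ge\eta_j$, which gives the bounds on $\lambda_j$. Since $\eta_j\le1/4$, differentiation of (\ref{symbol}) shows that
\begin{equation}\label{mono}
\partial\lambda_j/\partial s_r\ge\mu_j/6\qquad\text{for } s\in[0,1/2]^d .
\end{equation}
Hence $\lambda_j\le D_j$ on this set. Evaluation at $s_r\in\{0,1\}$ shows that $\lambda_j\le2D_j$ everywhere. Thus $|T_j|\le1$ and $1-S_j^2\ge2\omega(1-\omega)\lambda_j/D_j\ge c\sigma$.

At a low child, $S_j\ge(1-\omega)^l$ and $u,p\ge c$. All three equal $1+O(\sigma)$, and $\sigma=O(4^{-r})$ after $r$ steps of a low path. So their products are bounded below. On the low path from $\theta_*$ we have $s_r\le\sin^2(\pi/8)$ for $j\ge1$. There (\ref{mono}) gives $T_j\ge c$, and the same argument applies. Part (iii) follows from (\ref{limit}) and the continuity of $S_\infty$.
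\end{proof}

The root $\theta_*$ has no parent. By (\ref{R}), the span of the modes in $\mathcal T_j$ is therefore invariant under $R_j$, and we restrict all operators to these spans. Let $N_j=I-R_j$, $N=N_J$ and $R=I-N$. Then
\begin{equation}\label{Nrec}
N_j=G_j+V_jN_{j-1}W_j,\qquad G_j=I-S_jT_j,\quad V_j=S_jU_j,\quad W_j=P^*T_j .
\end{equation}
The scalar $G_0:=N_0$ equals $1$ if $k_0=1$, and $1-(S_0T_0)(\theta_*)$ otherwise. So $\omega\le G_0\le1$. Unrolling (\ref{Nrec}) gives
\begin{equation}\label{Nsum}
N=\sum_{i=0}^J\Phi_iG_i\Psi_i,\qquad\Phi_i=V_J\cdots V_{i+1},\quad\Psi_i=W_{i+1}\cdots W_J,\quad\|\Psi_i\|\le1 .
\end{equation}
For $\theta\in\mathcal T_i$ and $i\le j$, define
\[
Z_{i,j}(\theta)=\sum_\xi\prod_{r=i+1}^j\bigl(S_r(\xi_r)u(\xi_r)\bigr)^2 .
\]
Here $\xi$ runs over the descendants of $\theta$ in $\mathcal T_j$, and $\xi_r$ denotes the ancestor of $\xi$ on level $r$. The columns of $\Phi_i$ have disjoint supports, so $\|\Phi_i\|^2=\max_\theta Z_{i,J}(\theta)$. Let $\psi$ be the single column of $\Phi_0$, and put $Z=\|\psi\|^2=Z_{0,J}(\theta_*)$.

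\begin{lemma}\label{lem:growth}
There is a constant $\gamma>0$ such that $Z\ge c\,4^{\gamma J}$.
\end{lemma}
\begin{proof}
Let $\theta\in\mathcal T_i$, $i+m\le J$ and $r_0\le r\le m-r_0$. Consider the path of length $m$ from $\theta$ that takes the low child at every step except step $r$. At that step it takes the child $\zeta$ obtained by flipping a largest coordinate of $\theta/2^r$.

With $\sigma_0=\sigma(\theta/2^r)$ we have $p(\zeta)\ge\sigma_0/4$ and $\lambda_{i+r}(\zeta)\ge\mu_{i+r}/18$. At the parent of $\zeta$, $\lambda_{i+r-1}\le2\mu_{i+r}\sigma_0$. Hence $u(\zeta)\ge1/144$. By Lemma \ref{lem:tree}(ii) and (iii), the path contributes at least $c$ to $Z_{i,i+m}(\theta)$, with $c$ independent of $m$ and $r$.

Different values of $r$ give different paths, so $Z_{i,i+m}(\theta)\ge c(m-2r_0)$. Fix $m$ such that this is at least $4$. Apply this bound on $\lfloor J/m\rfloor$ consecutive blocks of levels, and use low paths on the remaining levels. The claim follows with $\gamma=1/m$.
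\end{proof}

\begin{theorem}\label{thm:one}
Under the assumptions of this section, one V-cycle satisfies
\[
\|R_Kw\|\ge c\sqrt Z-1\ge c\,2^{\gamma J}-1 .
\]
\end{theorem}
\begin{proof}
We may take $w$ to be the basis vector at $\theta_*/2^J$. By Lemma \ref{lem:tree}(ii), $\Psi_iw$ is a positive multiple of the basis vector at $\theta_*/2^i$, and $\Psi_0w\ge c$. The operator $\Phi_i$ maps that basis vector to a positive multiple of the restriction of $\psi$ to the descendants of $\theta_*/2^i$. Moreover $G_i\ge0$ and $G_0\ge\omega$. By (\ref{Nsum}), each entry of $Nw$ is the corresponding entry of $\psi$ times a number that is at least $c$. Hence $\|Nw\|\ge c\sqrt Z$.
\end{proof}

\subsection{Lower estimates for many cycles}
A large first residual does not by itself force many iterations, since the next cycle might remove it. We exclude such cancellation by passing to a resolvent of $N$ with nonnegative entries. First we need to know that $w$ is amplified almost as much as any other vector.

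\begin{lemma}\label{lem:upper}
We have $\|N\|\le C\sqrt Z$.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{lemma}\label{lem:res}
Let the cycle be symmetric, $J\ge1$ and $0<t\le1/2$. Then $F=(I-tN)^{-1}$ exists, and
\begin{gather}
\|F\|\le1+te^{6tJ}\|N\|,\qquad\|N^i\|\le t^{1-i}e^{6tJ}\|N\|\quad(i\ge1),\label{Fup}\\
\|Fw\|\ge c\,t\,e^{ctJ}\sqrt Z .\label{Flow}
\end{gather}
\end{lemma}
\begin{proof}
Since $S_j=T_j$, we can change the signs of the basis vectors, starting from the root, so that the entries of $V_j$ and $W_j$ become $|S_j|u$ and $|S_j|p$. Then all matrices in (\ref{Nrec}) are nonnegative. Matrix inequalities in this proof are entrywise.

Define diagonal matrices, from level $J$ downwards, by
\[
Q_J=I,\qquad M_j=(I-tG_jQ_j)^{-1},\qquad Q_{j-1}=W_jQ_jM_jV_j .
\]
The entry of $Q_{j-1}$ at a node is the sum of $up\,S_j^2Q_jM_j$ over its children. If $0\le Q_j\le I$, then $M_j$ is well defined. Moreover $S_j^2Q_j+tG_jQ_j\le I$, so $S_j^2Q_jM_j\le I$. Lemma \ref{lem:basic}(ii) then gives $0\le Q_{j-1}\le I$. Keeping only the low path and using $M_j\ge I$, we also get $Q_j\ge cI$. Therefore, at every node,
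\begin{equation}\label{M}
1+ct\sigma\le M_j\le(1-t)^{-1}\le e^{2t}.
\end{equation}

Now put
\[
X_0=M_0G_0,\qquad X_j=M_jG_j+M_jV_jX_{j-1}W_jM_j .
\]
We claim that $X_j=N_j(I+tQ_jX_j)$. This is clear for $j=0$. For $j\ge1$ we have $I+tQ_jX_j=M_j+tQ_jM_jV_jX_{j-1}W_jM_j$, and hence
\begin{align*}
G_j(I+tQ_jX_j)&=M_jG_j+(M_j-I)V_jX_{j-1}W_jM_j,\\
V_jN_{j-1}W_j(I+tQ_jX_j)&=V_jN_{j-1}(I+tQ_{j-1}X_{j-1})W_jM_j=V_jX_{j-1}W_jM_j .
\end{align*}
The last step uses the induction hypothesis. Adding the two lines proves the claim. It follows that $(I-tN)(I+tX_J)=I$, so $F=I+tX_J\ge0$.

Comparing the recursions for $X_j$ and $N_j$ and using (\ref{M}), we get $F-I\le te^{2t(2J+1)}N\le te^{6tJ}N$. Iterating $F=I+tNF$ gives $F-I\ge t^iN^i$ for every $i\ge1$. The Euclidean operator norm is monotone on nonnegative matrices, so (\ref{Fup}) follows.

For a leaf $\xi\in\mathcal T_J$, let $\Omega(\xi)=\sum_{j=1}^J\sigma(\xi_j)$. Keeping in $X_J$ only the term that comes from $X_0$, we obtain from (\ref{M})
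\begin{equation}\label{entry}
(Fw)(\xi)\ge c\,t\,\psi(\xi)\,e^{ct\Omega(\xi)} .
\end{equation}
Let $\mathbb E$ denote the average over the leaves with the weights $\psi^2/Z$. By Lemma \ref{lem:basic}(iii), $u^2\le1+C\sigma$ at low children, while $u\le C$ and $\sigma\ge1/2$ at high children. So there is a constant $\Lambda$ such that $\sum S_j^2u^2e^{-\Lambda\sigma}\le2^\gamma$ on every family. Summing level by level gives $Z\,\mathbb Ee^{-\Lambda\Omega}\le2^{\gamma J}$. By Jensen's inequality and Lemma \ref{lem:growth},
\[
e^{-\Lambda\mathbb E\Omega}\le C2^{-\gamma J},\qquad\text{and so}\qquad\mathbb E\Omega\ge cJ-C .
\]
Finally, (\ref{entry}) and Jensen's inequality give $\|Fw\|^2\ge ct^2Z\,e^{ct\mathbb E\Omega}$, which proves (\ref{Flow}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
Consider the symmetric Galerkin or geometric V-cycle for (\ref{A}) with $d\in\{1,2\}$ and $c_1\le c_2$. Let it use $l\ge1$ smoothing steps with a weight $\omega\in(0,1)$, $\omega\ne\omega_*$. There is $c_0=c_0(\omega,l)>0$ such that, with $J$ and $w$ as in (\ref{Jw}),
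\[
\|E_K^n\|=\|R_K^n\|\ge\|R_K^nw\|\ge\Bigl(\frac{c_0J}n\Bigr)^n\qquad\text{for } 1\le n\le c_0J .
\]
In particular, for the right-hand side $w$ and the initial guess zero, any reduction of the Euclidean residual below its initial value takes more than $c_0J$ cycles.
\end{theorem}
\begin{proof}
Let $\Gamma\ge1$ be a constant to be fixed below, and assume $1\le n\le J/(2\Gamma)$. Put
\[
t_0=n/J,\qquad t=\Gamma t_0,\qquad\rho=t/(1-t)\le2t,\qquad F=(I-tN)^{-1}.
\]
Since $I-tN=(1-t)(I+\rho R)$, we have
\begin{equation}\label{ident}
(1-t)Fw=\sum_{i=0}^{n-1}(-\rho)^iR^iw+(-\rho)^n(1-t)FR^nw .
\end{equation}
Lemma \ref{lem:growth} gives $t_0\sqrt Z\ge c$. Expand $R^i=(I-N)^i$, and use Lemma \ref{lem:upper} and (\ref{Fup}) with $t_0$ in place of $t$. This yields
\[
\|R^i\|\le Ct_0\sqrt Z\,e^{6n}(1+1/t_0)^i .
\]
As $\rho(1+1/t_0)\le4\Gamma$, the sum in (\ref{ident}) has norm at most $Ct_0\sqrt Z\,(4e^6\Gamma)^n$. By (\ref{Flow}), the left side has norm at least $c\Gamma t_0\sqrt Z\,e^{c\Gamma n}$. The constants in these two bounds do not depend on $\Gamma$ or $n$. Fix $\Gamma$ so large that the first bound is at most half of the second for every $n\ge1$. Then
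\[
\rho^n\|F\|\,\|R^nw\|\ge\tfrac12\|Fw\|\ge ct\sqrt Z .
\]
By (\ref{Fup}) and Lemma \ref{lem:upper}, $\|F\|\le Ct\sqrt Z\,e^{6\Gamma n}$. Therefore
\[
\|R^nw\|\ge c\Bigl(\frac{e^{-6\Gamma}J}{2\Gamma n}\Bigr)^n,
\]
and the theorem holds with $c_0=\min\{c,1\}e^{-6\Gamma}/(2\Gamma)$.
\end{proof}

\begin{remark}\label{rem:size}
The growth can be slow. For the 1D Poisson equation we have $u=1$. Let $l=1$ and $a=1-\omega$, so that $S_j=a+\omega\cos\theta$. Summation of $S_j^2f$ over a family acts on $\operatorname{span}\{1,\cos\theta\}$ by the positive matrix
\[
\begin{pmatrix}2a^2+\omega^2&2a\omega\\ \omega^2&2a\omega\end{pmatrix},
\qquad\text{with Perron root}\quad z=\frac{1+a^2+\sqrt{(1+a^2)^2-16a^3\omega}}2 .
\]
The characteristic polynomial takes the value $-a^2(1-2\omega)^2$ at $1$, so $z>1$ unless $\omega=1/2$. By Theorem \ref{thm:one} and Lemma \ref{lem:upper}, $\|R_Kw\|$ is of exact order $z^{K/2}$ as $K\to\infty$. This is about $h^{-0.14}$ for $\omega=1/4$ and $h^{-0.01}$ for $\omega=2/3$. Our lower bounds are asymptotic, and they are compatible with nearly constant iteration counts on moderate grids.
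\end{remark}

\section{Applications to the Feynman--Kac equation}
The schemes of \cite[Sect.~4]{CDS} for (\ref{ffk}), with time step $\tau$, lead to (\ref{A}) with $c_2=\kappa_\alpha\tau^\alpha/h^2$. The coefficient $c_1>0$ is the leading convolution quadrature weight and does not depend on $h$ or $\tau$. Hence $J=K+O(1)$ for fixed $\tau$, and $J=(1-\alpha/2)K+O(1)$ for the choice $\tau=h$ made in the experiments.

For the symmetric Galerkin MGM in 2D with $0<\omega\le1/4$, it is shown in \cite[Sect.~5]{CDS} that
\begin{equation}\label{energy}
\|E_K\|_{A_K}\le\frac{1536}{1536+2l\omega}.
\end{equation}
Combining this with Theorem \ref{thm:lower}, we find the exact order of the iteration count.

\begin{theorem}\label{thm:count}
Consider the symmetric Galerkin MGM for the 2D Feynman--Kac system with $c_1\le c_2$, $0<\omega\le1/4$ and $l\ge1$. For $0<\epsilon<1$, let $n_\epsilon$ be the largest number of cycles, over all initial residuals, needed to reduce the Euclidean residual by the factor $\epsilon$. Then
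\[
cJ\le n_\epsilon\le C\bigl(1+J+\log(1/\epsilon)\bigr).
\]
In particular, if $\epsilon$ is fixed and either $\tau$ is fixed or $\tau=h$, then $n_\epsilon$ is of exact order $\log(1/h)$ as $h\to0$.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. By Lemma \ref{lem:basic}(i) and the definition of $k_0$, the condition number of $A_K$ is at most $C4^J$. Hence $\|R_K^n\|\le C2^J\|E_K\|_{A_K}^n$, and (\ref{energy}) gives the upper bound.
\end{proof}

The next result concerns the weights used in \cite[Sect.~6]{CDS}. It follows from Theorems \ref{thm:1d}, \ref{thm:geo} and \ref{thm:one}, and from the duality noted after (\ref{R}).

\begin{theorem}\label{thm:exp}
For the Feynman--Kac systems, use one pre-smoothing step with weight $1$ and $l\ge1$ post-smoothing steps with weight $1/2$.
\begin{enumerate}
\item[(i)] In 1D, $\|R_K\|\le3/4$ for Galerkin MGM and $\|R_K\|\le3/5$ for geometric MGM, for all $h$, $\tau$ and $\alpha$.
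\item[(ii)] In 2D, geometric MGM satisfies $\|E_K\|\le\sqrt{2/(l+2)}$ for all $h$, $\tau$ and $\alpha$. However, $\|R_K\|\to\infty$ as $h\to0$, if $\tau$ is fixed or $\tau=h$.
\item[(iii)] If the two smoothers are exchanged in (ii), then $\|R_K\|\le\sqrt{2/(l+2)}$ for all $h$, $\tau$ and $\alpha$.
\end{enumerate}
\end{theorem}

\section{Concluding remarks and future work}
For the systems (\ref{A}), uniform V-cycle convergence in energy does not imply uniform convergence in the Euclidean norm, and no fixed number of additional Jacobi steps with the same weight repairs this. Among symmetric cycles with $\omega\in(0,1)$, uniform Euclidean convergence holds in 1D exactly for $\omega=1/2$. It never holds for geometric MGM in 2D. For Galerkin MGM in 2D it requires $\omega=2/3$, and this weight suffices when $l\ge l_*$.

We have not settled the remaining case $\omega=2/3$, $l<l_*$. For nonsymmetric cycles, our lower bound concerns one cycle only and does not give an iteration count. Three-dimensional problems, Gauss--Seidel smoothing and Krylov acceleration are also left for future work.

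\section*{Appendix}
\noindent\textbf{Proof of Lemma \ref{lem:upper}.}
By (\ref{Nsum}), it suffices to show that $\sum_i\|\Phi_i\|\le C\sqrt Z$.

\smallskip\noindent\emph{Step 1: reduction to a fixed dimension.}
Let $\mathcal P$ be the space of polynomials $f$ in $s_1,\dots,s_d$, of degree at most $2l+2$ in each variable, for which
\[
\|f\|_{\mathcal P}=\sup_{\theta\in[0,\pi]^d\setminus\{0\}}|f|/\sigma^2<\infty .
\]
For $j\in\{1,\dots,J,\infty\}$ and $\theta\in[0,\pi]^d$, define
\[
(\mathcal L_jf)(\theta)=16\sum_\zeta S_j(\zeta)^2p(\zeta)^2f(\zeta),
\]
where the sum runs over the $2^d$ choices $\zeta_r\in\{\theta_r/2,\pi-\theta_r/2\}$.

As a polynomial in the variables $s_r$ of $\theta/2$, this sum has degree at most $4l+4$ in each and is invariant under $s_r\mapsto1-s_r$. It is therefore a polynomial of degree at most $2l+2$ in each $4s_r(1-s_r)$, and these are the variables of $\theta$. It is $O(\sigma(\theta)^2)$, because $|f|\le C\sigma_0^2$ at the low child and $p^2\le\sigma_0^2$ at the others. So $\mathcal L_j$ maps $\mathcal P$ into itself.

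Put $\mathcal M_{i,j}=\mathcal L_{i+1}\cdots\mathcal L_j$. This operator preserves nonnegativity, so its norm is $\|\mathcal M_{i,j}\|=\|\mathcal M_{i,j}\sigma^2\|_{\mathcal P}$. The quotients $\lambda_r/\lambda_{r-1}$ telescope along a path. Hence Lemma \ref{lem:tree}(i) gives
\begin{equation}\tag{A.1}
cZ_{i,j}(\theta)\le\frac{(\mathcal M_{i,j}\sigma^2)(\theta)}{\sigma(\theta)^2}\le CZ_{i,j}(\theta),\qquad\theta\in\mathcal T_i .
\end{equation}

\smallskip\noindent\emph{Step 2: comparison with the limit operator.}
Let $a_n=\|\mathcal L_\infty^n\|$. The low path makes $(\mathcal L_\infty^n\sigma^2)(\theta_*)$ positive, so $\mathcal L_\infty$ is not nilpotent. By its Jordan form, there are $z>0$ and an integer $b\ge0$ with
\[
c(1+n)^bz^n\le a_n\le C(1+n)^bz^n,\qquad n\ge0 .
\]
Let $d_r=\min\{r,J-r\}$. By (\ref{limit}), $\|\mathcal L_r-\mathcal L_\infty\|\le C4^{-d_r}$.

Write each factor of $\mathcal M_{i,j}$ as $\mathcal L_\infty+(\mathcal L_r-\mathcal L_\infty)$ and expand. In each term, differences alternate with powers of $\mathcal L_\infty$, whose exponents may be zero. To a difference with index $r\le J/2$, assign the power immediately to its left. To one with $r>J/2$, assign the power immediately to its right. The assigned exponent is at most $d_r$. Exactly one power remains unassigned, and its exponent is at most $j-i$. Summing over all terms that contain a difference, we get
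\[
\|\mathcal M_{i,j}-\mathcal L_\infty^{j-i}\|\le Ca_{j-i}\Bigl(\prod_{r=i+1}^j\bigl(1+C(1+d_r)^b4^{-d_r}\bigr)-1\Bigr).
\]
The product is uniformly bounded, and it is close to one if all $d_r$ in it are large. Thus, for every sufficiently large constant $m$,
\begin{equation}\tag{A.2}
\|\mathcal M_{i,j}\|\le Ca_{j-i},\qquad\|\mathcal M_{m,J-m}\|\ge\tfrac12a_{J-2m}\quad(J\ge2m).
\end{equation}
Lemma \ref{lem:growth}, (A.1) and (A.2) give $c4^{\gamma J}\le Ca_J$ for all $J$, so $z>1$. Consequently,
\[
\sum_{i=0}^J\|\Phi_i\|\le C\sum_{i=0}^J\sqrt{a_{J-i}}\le C\sqrt{a_J}.
\]

\smallskip\noindent\emph{Step 3: the bound $a_J\le CZ$.}
Let $g=2l+3$, and fix $m\ge2r_0+2g$ for which (A.2) holds. For $J<2m$ the bound follows from $Z\ge c$, so let $J\ge2m$.

Consider the paths from $\theta_*$ to level $m$ that take the low child at every step, with the following exceptions. The first coordinate is flipped at one step $r\in[r_0,r_0+g)$. If $d=2$, the second coordinate is flipped at one step $r'\in[2r_0+g,2r_0+2g)$. By Lemma \ref{lem:tree}, $|S_j|\ge c$ on these paths. Also $u\ge c$ on them, by Lemma \ref{lem:tree}(i), because their nodes lie in a fixed finite subset of $(0,\pi)^d$.

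The endpoints form a fixed product grid $\mathcal X$ with $g$ distinct values of each variable $s_r$. Hence $\max_{\mathcal X}|f|$ is a norm on $\mathcal P$, equivalent to $\|f\|_{\mathcal P}$. We use low paths on the last $m$ levels, and then (A.1) and (A.2), to conclude that
\[
Z\ge c\max_{\theta\in\mathcal X}Z_{m,J-m}(\theta)\ge c\|\mathcal M_{m,J-m}\sigma^2\|_{\mathcal P}\ge c\,a_{J-2m}\ge c\,a_J .
\]
This completes the proof.\hfill$\square$

\end{document}
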